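# The Limits of Knapsack Inequalities for the Generalized Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much cutting planes can strengthen the generalized assignment problem, in its maximization form with nonnegative profits. For every fixed $k$, we show that after adding all valid inequalities that involve at most $k$ processors, the ratio of the optimal value to the LP bound can still approach a constant $\gamma$ with $0.786<\gamma<0.7866$. The case $k=1$ is the branch-and-price bound, or configuration LP, for which the smallest ratio known was $4/5$. On a class of instances that we call layered, $\gamma$ is the exact worst-case ratio. When every job that fits on a processor either fills it or uses a positive fraction of at most $\beta$ of it, clique inequalities guarantee the ratio $3/4-6\beta^{1/3}$. We also prove that separating the inequalities of de Farias and Nemhauser is NP-complete for points of the LP relaxation, as they suspected.

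Keywords: integer programming, generalized assignment, configuration LP, integrality gap, separation

## 1 Introduction

Let $M=\{1,\dots,m\}$ be a set of jobs and $N=\{1,\dots,n\}$ a set of processors. Processor $j$ has integer capacity $b_j>0$. On this processor, job $i$ has integer size $a_{ij}\ge0$ and earns a profit $c_{ij}\ge0$. The *Generalized Assignment Problem* (GAP) is to maximize $cx$ over $x\in\{0,1\}^{mn}$ subject to

$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\quad j\in N,\tag{1}$$

$$\sum_{j\in N}x_{ij}\le1,\quad i\in M.\tag{2}$$

As in [4], $PS$ is the convex hull of the feasible solutions, and $LPS$ is the set of $x\in[0,1]^{mn}$ satisfying (1) and (2). The *ratio* of a relaxation $R$ on an instance is $\max_{PS}cx/\max_R cx$.

Let $P_k$ be the set of points of $LPS$ that satisfy every valid inequality whose variables belong to at most $k$ processors. Equivalently, $x\in LPS$ is in $P_k$ if its restriction to any set of at most $k$ processors lies in the GAP polytope of those processors. The polytope $P_1$ is the relaxation solved in branch-and-price [12], also called the configuration LP. Inequalities for one and for several processors were given by Gottlieb and Rao [9].

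De Farias and Nemhauser [4] studied the convex hull $PS^1$ of the points of $LPS$ in which each job has at most one positive variable. For $t\in N$ and $I\subseteq M$ with $0<\lambda<\max_{i\in I}a_{it}$, where $\lambda=\sum_{i\in I}a_{it}-b_t$, they obtained the facet

$$\sum_{i\in I}a_{it}x_{it}+\sum_{i\in I}(a_{it}-\lambda)^+\sum_{j\ne t}x_{ij}\le b_t.\tag{3}$$

Replacing $\sum_{j\ne t}x_{ij}$ by its upper bound $1-x_{it}$ turns (3) into

$$\sum_{i\in I}\min\{a_{it},\lambda\}(1-x_{it})\ge\lambda,\tag{4}$$

which is a knapsack cover inequality [2] for processor $t$. Thus (3) holds on $P_1$, and the ratio of $P_k$ limits what any of these cuts can achieve.

The worst-case ratio of $LPS$ is $1/2$, once variables with $a_{ij}>b_j$ are fixed at 0 [3, 13]. The ratio of $P_1$ is at least $1-1/e$ [7]. Feige and Vondrák [6] raised this guarantee by a small constant and gave an instance with ratio $4/5$. Their instance, from 2006, is still cited as the worst known in [14].

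To state our results, call job $i$ *large* on $j$ if $a_{ij}=b_j$, *small* on $j$ if $0<a_{ij}<b_j$, and *ineligible* on $j$ if $a_{ij}>b_j$. An instance with positive sizes is *layered* if:

- the small jobs of each processor fit on it together;
- the processors can be given levels so that, for each job, the processors on which it is large share one level, and those on which it is small have lower levels.

The second condition holds whenever each job has the same size on all processors on which it fits: order the processors by decreasing capacity.

Our main result is that, for every fixed $k\ge1$, the worst-case ratio of $P_k$ on layered instances is exactly a constant $\gamma\in(0.786,0.7866)$, defined by a one-dimensional recursion. In particular, $4/5$ is not the worst-case ratio of the configuration LP, and cuts on a bounded number of processors cannot restore it. We do not determine the worst-case ratio for unrestricted instances, which lies between the guarantee of [6] and $\gamma$.

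Section 2 constructs the instances. Section 3 proves the matching guarantee for layered instances, and a guarantee near $3/4$ for instances that need not be layered but whose small jobs are very small. Section 4 settles the separation question raised in [4].

## 2 A Family of Instances

A ratio below $4/5$ already occurs with three processors.

**Example 1** Take capacities $6,3,1$ and five jobs. On every processor, the jobs have sizes $6,3,1,1,1$ and profits $2,2,1,1,1$. Consider the following convex combinations of feasible sets:

- processor 1 takes $\{1\}$ with weight $2/3$ and $\{2,3,4,5\}$ with weight $1/3$;
- processor 2 takes $\{2\}$ with weight $2/3$ and $\{3,4,5\}$ with weight $1/3$;
- processor 3 takes each of $\{3\},\{4\},\{5\}$ with weight $1/3$.

They define a point of $P_1$ of value $19/3$. A feasible solution without job 1 has value at most 5. If job 1 is assigned, it fills processor 1, and the other two processors earn at most 3. The optimal value is therefore 5, and the ratio is at most $15/19<4/5$. $\square$

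In the example, assigning a large job blocks a processor and passes an equal loss on to smaller jobs. We now repeat this over several scales.

A *chain from $u\in[0,1]$* is a sequence $u=u_0>u_1>\dots>u_r=0$, with $r\ge0$, other than $(1,0)$. For $d=1,\dots,r$, let $v_d=u_{d-1}-u_d$ and $p_d=1-v_d>0$. Define

$$W_r=1,\qquad W_{d-1}=1+\frac{u_{d-1}}{p_d}W_d.\tag{5}$$

The *weight* of the chain is $W_0$. Let $G(u)$ be the infimum of the weights of the chains from $u$, and let

$$\gamma=1-\frac1{G(1)}.$$

**Theorem 1** *For every $k\ge1$ and $\epsilon,\beta>0$, there is a layered instance on which $P_k$ has ratio at most $\gamma+\epsilon$, and in which $a_{ij}\le\beta b_j$ whenever $i$ is small on $j$.*

**Proof** Fix a rational chain from 1. Choose an integer $\mu>k$ such that all the numbers $n_d=\mu u_{d-1}/p_d$ are integers. Form a rooted tree of depth $r$ in which each node of depth $d-1$ has $n_d$ children. Every node except the root is a processor. Every node, including the root, owns $\mu$ jobs.

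Let $\Lambda\ge\max\{m,1/\beta\}$ be an integer. A processor of depth $d$ has capacity $\Lambda^{r-d+1}$. A job whose owner has depth $d$ has profit $\mu^{-d-1}$. Its size is $\Lambda^{r-d}$ on its owner, on the ancestors of its owner, and on the children of its owner. It is ineligible elsewhere.

The large jobs of a processor are thus those of its parent. Its small jobs are those owned in its subtree, and they fit together. The instance is layered, with depth as level. By (5), the subtree of a node of depth $d$ owns total profit $\mu^{-d}W_d$.

We first bound the optimal value. Fix a feasible solution, and call a node *blocked* if every processor on the path from the root to that node, inclusive, holds a large job. We claim that the subtree of a blocked node of depth $d$ owns unassigned jobs of total profit at least $\mu^{-d}$.

The jobs of a blocked node can be assigned only to its children, so the claim holds for leaves. For another blocked node, suppose that $s$ of its jobs are assigned. They fill $s$ distinct children, which are then blocked. By induction, the unassigned profit is at least

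$$(\mu-s)\mu^{-d-1}+s\mu^{-d-1}=\mu^{-d}.$$

The root is blocked, so the optimal value is at most $W_0-1$.

We next construct a fractional point $x$. For a processor $j$ of depth $d$, put $x_{ij}=v_d$ on its small jobs, $x_{ij}=p_d/\mu$ on its large jobs, and $x_{ij}=0$ otherwise. This is a convex combination of feasible sets of $j$. A job whose owner has depth $d$ receives $v_1+\dots+v_d=1-u_d$ as a small job and $u_d$ as a large job. Hence $x\in P_1$ and $cx=W_0$.

Let $T$ be a set of at most $k$ processors. Draw a depth $D$ with $\Pr[D=d]=v_d$. Each processor of $T$ at depth $D$ requests all its small jobs; these sets are disjoint. Every other processor of $T$ requests one of its large jobs, uniformly and independently. Then $j\in T$ requests $i$ with probability $x_{ij}$.

Grant a request unless another processor requests the same job as a large job. The result is feasible. Given $D$ and the requests of $j$, each request of $j$ is refused with probability at most $k/\mu$. The GAP polytope of $T$ is down-monotone, so it contains the restriction of $(1-k/\mu)x$.

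Thus $(1-k/\mu)x\in P_k$, and the ratio of $P_k$ is at most

$$\frac{1-1/W_0}{1-k/\mu}.\tag{6}$$

By continuity, a rational chain can have $W_0$ arbitrarily close to $G(1)$. Taking $\mu$ large completes the proof. $\square$

**Proposition 1** $\;0.786<\gamma\le608/773<0.7866$.

**Proof** The chain $(1,\frac35,\frac13,\frac16,0)$ has $W_3=\frac65$, $W_2=\frac{37}{25}$, $W_1=\frac{608}{275}$ and $W_0=\frac{773}{165}$. This gives the upper bound.

For the lower bound, let $H(u)=1+\sum_{l=1}^6h_lu^l$, where

$$(h_1,\dots,h_7)=(1,\ 1,\ 0.75,\ 0.46,\ 0.24,\ 0.11,\ 0).$$

For $0\le w<u$ and $t=w/u$, expansion gives

$$H(w)-(1-u+w)\frac{H(u)-1}{u}=\sum_{l=1}^6u^l\left[h_l(1-t+t^l)-h_{l+1}\right].$$

For $l=1,\dots,6$, the minimum of $1-t+t^l$ on $[0,1]$ is at least $1$, $0.75$, $0.615$, $0.527$, $0.46$ and $0$, respectively. Every bracket is therefore nonnegative. Induction along (5) gives $W_d\ge H(u_d)$.

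A chain from 1 has $p_1=u_1$, so $G(1)\ge1+\inf_{0<w\le1}H(w)/w$. At $w=0.6$, the function $H(w)/w$ exceeds $3.6756$ and its derivative has absolute value below $0.103$. Its second derivative is at least $3.5$ on $(0,1]$. Its minimum thus exceeds $3.6756-0.103^2/7>3.674$. Hence $G(1)>4.674$ and $\gamma>0.786$. $\square$

For the chain in this proof, $n=\Theta(\mu^4)$. By (6), the ratio on these instances is at most $608/773+o(1)$ even for $k=o(n^{1/4})$.

## 3 Guarantees from Rounding

Throughout this section, given a fractional point $x$, we write

$$p_j=\sum_{i\text{ large on }j}x_{ij},\qquad v_j=1-p_j,\qquad g_i=\sum_{j:\ i\text{ large on }j}x_{ij}.$$

Every point of $P_1$ satisfies the standard clique inequalities

$$x_{ij}+\sum_{i'\text{ large on }j}x_{i'j}\le1,\qquad i\text{ small on }j,\tag{7}$$

which say that $x_{ij}\le v_j$.

Both roundings assign the large jobs by a random matching and then place the small jobs. Kalaitzis et al. [10] used this plan, with negative correlation among the processors, for budgeted allocation. We call a processor *occupied* if it is matched, and *free* otherwise. The following lemma combines dependent rounding [8] with the convexity argument of [1].

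**Lemma 1** *Let $z$ be a fractional matching between jobs and processors. One can sample in polynomial time a matching that contains each pair $ij$ with probability $z_{ij}$ and has the following property. For any collection of the events "job $i$ is unmatched" and "processor $j$ is occupied", the probability that all occur is at most the product of their probabilities.*

**Proof** Among the fractional edges, choose a cycle or, if there is none, a maximal path. Alternately increase and decrease its edges by a common amount until one becomes integral. Choose between the two directions at random so that the expected change is zero, and repeat. An end of the path has no other positive edge, so $z$ remains a fractional matching.

Associate with each processor its fractional degree, and with each job one minus its fractional degree. A cycle step changes none of these numbers. A path step changes two of them, by opposite amounts. The product of any collection of them is therefore concave along the step, and its expectation does not increase. $\square$

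### 3.1 Layered Instances

The recursion that defines the instances also determines the rounding. Put

$$\delta=1-\gamma,\qquad f(u)=\delta G(u),\qquad \Psi(t)=\inf_{0\le w\le1}\frac{t+f(w)-\delta}{1+w}\quad(t\ge0).$$

Then $f(0)=\delta$, $f(1)=1$ and $\Psi(0)=0$. The function $\Psi$ is concave, and its right derivative $\psi$ is nonincreasing with values in $[0,1]$.

**Lemma 2** *The function $f$ is nondecreasing, and for all $u,w\in[0,1]$,*

$$f(u)=\delta+u\,\Psi(f(u)),\tag{8}$$

$$(1-u+w)\,\Psi(f(u))\le f(w).\tag{9}$$

*In particular, $\Psi(1)=\gamma$.*

**Proof** Let $K(0)=1$. For $u>0$, let

$$K(u)=\frac{G(u)-1}{u}=\inf\left\{\frac{G(w)}{1-u+w}:\ 0\le w<u,\ 1-u+w>0\right\},\tag{10}$$

where the second equality follows from (5). We claim that

$$(1-u+w)K(u)\le G(w)\quad\text{for all }u,w\in[0,1].\tag{11}$$

Fix $u$. We show, by induction on its length, that a chain from $w$ has weight $W\ge(1-u+w)K(u)$. If $w<u$, this follows from (10), or is trivial when $1-u+w=0$. The case $u=w=0$ is also trivial. In particular, $(1-u)K(u)\le1$.

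Suppose that $w\ge u$ and $w>0$. Let the rest of the chain start at $w'$ and have weight $W'$. By induction, $W'\ge(1-u+w')K(u)\ge(1-w+w')K(u)$. Hence

$$W=1+\frac{wW'}{1-w+w'}\ge1+wK(u)\ge(1-u+w)K(u),$$

which proves (11).

By (10) and (11), $K$ is nondecreasing, and so is $G(u)=1+uK(u)$. Moreover,

$$\frac{f(u)+f(w)-\delta}{1+w}=\delta K(u)+\delta\,\frac{G(w)-(1-u+w)K(u)}{1+w}.$$

The last term is nonnegative by (11). Its infimum over $w$ is zero, by (10) if $u>0$ and by taking $w=0$ if $u=0$. Therefore $\Psi(f(u))=\delta K(u)$, which gives (8) and (9). $\square$

**Theorem 2** *On every layered instance, $P_1$ has ratio at least $\gamma$. Consequently, for each $k\ge1$, the infimum of the ratio of $P_k$ over layered instances is $\gamma$.*

**Proof** Let $x\in P_1$. We construct a random feasible solution with expected profit at least $\gamma\,cx$. For each job $i$, list the processors on which it is small in nonincreasing order of $c_{ij}$.

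We match the large jobs level by level, starting with the lowest. When we reach the level on which $i$ is large, every processor on its list is already occupied or free. Let $\pi_s$ be the unconditional probability that the first $s$ processors on the list are all occupied. Set $\pi_0=1$, and $\pi_s=0$ when $s$ exceeds the length of the list.

If the longest occupied initial segment of the list has length $s$, draw $\xi_i$ uniformly from $[\pi_{s+1},\pi_s]$. Then $\xi_i$ is uniform on $[0,1]$. Also, for every $s$ up to the length of the list, $\xi_i>\pi_s$ implies that one of the first $s$ processors is free. For a job that is large nowhere, draw $\xi_i$ in the same way after the last level.

Apply Lemma 1 to the large pairs of the current level, with

$$z_{ij}=\psi(\xi_i)\,x_{ij}.$$

This is a fractional matching because $\psi\le1$. After the last level, send each unmatched job to the first free processor on its list, if there is one. The solution is feasible because the small jobs of a processor fit together. Each large pair $ij$ is chosen with probability $x_{ij}\int_0^1\psi=\gamma x_{ij}$.

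We claim that, for every $T\subseteq N$,

$$\Pr[\text{all of }T\text{ is occupied}]\le f\Big(\big(1-\sum_{j\in T}v_j\big)^+\Big).\tag{12}$$

Let $Z\in[0,1]$ be any random variable with $EZ\le t\le1$. Whatever its dependence on $\xi_i$,

$$E[Z\psi(\xi_i)]\le E\big[(\psi(\xi_i)-\psi(t))^+\big]+t\psi(t)=\Psi(t).$$

Put $\theta_j=\sum_iz_{ij}\in[0,1]$. If $EZ\le f(u)$, it follows that

$$E[Z\theta_j]\le p_j\Psi(f(u))\le f\big((u-v_j)^+\big).\tag{13}$$

The last step is (9) with $w=(u-v_j)^+$, for which $1-u+w\ge p_j$.

We prove (12) by induction on the number of levels that meet $T$. It is trivial for $T=\emptyset$. Otherwise, let $T'$ be the part of $T$ on its highest level, and let $Z$ indicate that all of $T-T'$ is occupied. Apply Lemma 1 conditionally on everything drawn before the matching of that level. The probability in (12) is then at most $E[Z\prod_{j\in T'}\theta_j]$. Starting from the inductive bound on $EZ$ and applying (13) once for each factor gives (12).

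Finally, fix a job $i$. Let $T$ consist of the first $s$ processors on its list, and let $w=1-\sum_{j\in T}x_{ij}$. By (7), (12) and the monotonicity of $f$, we have $\pi_s\le f(w)$. By (2), $g_i\le w$.

Given $\xi_i$, the job is matched with probability $g_i\psi(\xi_i)$. If it is unmatched and $\xi_i>f(w)$, it is sent to $T$. The probability that it is sent to $T$ is therefore at least

$$\int_{f(w)}^1\big(1-w\psi(\xi)\big)\,d\xi=1-f(w)-w\gamma+w\Psi(f(w))=\gamma(1-w)=\gamma\sum_{j\in T}x_{ij},$$

where we used (8). This holds for every initial segment of the list. Summation by parts shows that the expected profit of $i$ as a small job is at least $\gamma$ times its fractional profit as a small job.

This proves the first assertion. The second follows from $PS\subseteq P_k\subseteq P_1$ and Theorem 1. $\square$

### 3.2 Clique Inequalities

We now drop both conditions in the definition of a layered instance, and bound the sizes of the small jobs instead.

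**Theorem 3** *Let $0<\beta<1$, and suppose that every pair satisfies $a_{ij}\ge b_j$ or $0<a_{ij}\le\beta b_j$. Let $x\in LPS$ satisfy (7) and vanish on ineligible pairs. Then a feasible solution with expected profit at least $(\frac34-6\beta^{1/3})\,cx$ can be found in randomized polynomial time.*

**Proof** Scale the capacities to 1, and put $\epsilon=5\beta^{1/3}$. We may assume that $\epsilon<1$. Apply Lemma 1 to $\frac34x$ on the large pairs. Processor $j$ is free with probability $\phi_j=(1+3v_j)/4$. Job $i$ is unmatched with probability

$$s_i=1-\tfrac34g_i\ge\tfrac14+\tfrac34\sum_{j:\ i\text{ small on }j}x_{ij}.\tag{14}$$

Let $\bar v_j=\max\{v_j,1/9\}$. For each small pair, define

$$t_{ij}=x_{ij}/s_i,\qquad y_{ij}=\min\{1,t_{ij}/\bar v_j\},\qquad o_{ij}=\frac{y_{ij}-t_{ij}}{1-t_{ij}},$$

with $o_{ij}=1$ when $y_{ij}=1$. By (14), $\sum_jt_{ij}\le1$ and $y_{ij}\le36x_{ij}$.

Each job makes the following choices, independently of the other jobs and of the matching. It selects at most one processor, choosing $j$ with probability $t_{ij}$, and applies to it. It also applies to each $j$ independently with probability $o_{ij}$. In total, it applies to $j$ with probability $y_{ij}$. Independently of its applications, it is *active* with probability $1-\epsilon$.

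An active unmatched job is sent to the most profitable free processor to which it applied, if there is one, with ties broken in a fixed order. A processor whose capacity is exceeded discards its jobs.

Fix $i$, omit its index, and put $q_j=\phi_jo_j$. We first show that

$$q_j(1-x_j)\ge x_j(3-4\phi_j).\tag{15}$$

We have $\phi_j\ge3\bar v_j(1-\phi_j)$. Indeed, for $\bar v_j=v_j$ this reads $(1-3v_j)^2\ge0$, and for $\bar v_j=1/9$ it reads $\phi_j\ge1/4$. If $y_j=1$, then $q_j=\phi_j$, and (15) follows from $x_j\le\bar v_j$. If $y_j<1$, then

$$q_j(1-x_j)\ge q_j(1-t_j)=t_j(\phi_j/\bar v_j-\phi_j)\ge t_j(3-4\phi_j).$$

This gives (15) when $3-4\phi_j\ge0$, and (15) is trivial otherwise.

Let $T$ be a set of processors on which $i$ is small, and put $X=\sum_{j\in T}x_j$. Let $R$ be the probability that $i$ is unmatched and applies to no free processor of $T$. We claim that $R\le s-\frac34X$. If $q_j=1$ for some $j\in T$, then $R=0$. Otherwise, let $\sigma=\sum_{j\in T}q_j/(1-q_j)$. Applying Lemma 1 for each outcome of the applications and averaging gives

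$$R\le\prod_{j\in T}(1-q_j)\left(s-\sum_{j\in T}x_j\frac{\phi_j-q_j}{1-q_j}\right)\le\frac{s-\frac34X+\frac14\sigma}{1+\sigma}\le s-\tfrac34X.$$

The second inequality uses (15) and $\prod_{j\in T}(1-q_j)^{-1}\ge1+\sigma$. The third uses (14).

Thus, with probability at least $\frac34X$, job $i$ is unmatched and applies to a free processor of $T$. Summation by parts, as in Theorem 2, shows that the expected profit before discarding is at least $\frac34(1-\epsilon)\,cx$.

It remains to bound the discarded profit. For a small pair $ij$, let $L$ be the total size of the jobs other than $i$ that are active, unmatched and apply to $j$. By (1),

$$EL\le(1-\epsilon)\sum_{i'\text{ small on }j}a_{i'j}x_{i'j}/\bar v_j\le1-\epsilon.$$

By Lemma 1, the terms of $L$ have nonpositive covariances, so its variance is at most $\beta$. The pair $ij$ is discarded only if $i$ applies to $j$ and $L>1-\beta$. These two events are independent. By Chebyshev's inequality, both occur with probability at most

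$$36x_{ij}\frac{\beta}{(\epsilon-\beta)^2}\le\tfrac94\beta^{1/3}x_{ij}.$$

Since $\frac34\epsilon+\frac94\beta^{1/3}=6\beta^{1/3}$, the theorem follows. $\square$

In this class, the ratio of $LPS$ with (3) added can approach $1/2$. To see this, take one large job and one very small job of equal profit, both eligible on a single common processor. As $\beta\to0$, the at most $mn$ inequalities (7) raise the guarantee to $3/4$. By Theorem 1, no family of inequalities on a bounded number of processors raises it above $\gamma$.

## 4 Separation

De Farias and Nemhauser [4, Section 3.2] noted that separating (3) is NP-hard for arbitrary points. They left open the case of points in $LPS-PS^1$, which is the one that arises in branch-and-cut. Related hardness results are known for cover inequalities [11] and for other knapsack inequalities [5].

**Theorem 4** *Deciding whether a given rational point violates some inequality (3) is NP-complete, even when $n=5$ and the point is guaranteed to lie in $LPS-PS^1$ and to satisfy (2) at equality.*

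**Proof** Membership in NP is clear. We reduce from SUBSET SUM. Let $e_1,\dots,e_q$ and the target $B$ be positive integers, with $q\ge2$ and $B\le S=\sum_le_l$. Put $\alpha_l=20^lS$.

For each $l$, create a pair of jobs whose sizes on processor 1 are $\alpha_l$ and $\alpha_l+e_l$. Denote these sizes by $a_i$. Processor 1 has capacity $b=\sum_l\alpha_l+B-1$, and processor 2 has capacity 1. Set

$$x_{i2}=\frac{a_i}{b+2},\qquad x_{i1}=1-x_{i2}.$$

These numbers lie in $[0,1]$ because $q\ge2$.

Add the three processors, the five jobs and the fractional point of Example 1, and put the remaining third of its first job on processor 2. All sizes and coordinates not yet specified are zero. The point $x$ satisfies (2) at equality, so (3) and (4) are equivalent at $x$.

Every processor other than processor 1 carries a convex combination of feasible sets, and so satisfies (1) and (4). On processor 1, jobs of size zero do not affect (4). Let $I$ be a set of paired jobs with $\lambda=\sum_{i\in I}a_i-b\ge1$. Then (4) reads

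$$\sum_{i\in I}\min\{a_i,\lambda\}\,a_i\ge\lambda(b+2).$$

Since $\sum_{i\in I}a_i=b+\lambda$, this is equivalent to

$$\sum_{i\in I:\ a_i<\lambda}a_i(\lambda-a_i)\le\lambda(\lambda-2).\tag{16}$$

If $\lambda=1$, then (16) fails. Also $\lambda<\max_{i\in I}a_i$, so $I$ gives a violated inequality (3).

If $\lambda\ge2$, then (16) holds. This is clear when the sum is empty. Otherwise, let $l$ be the largest index of a pair that contributes to it, so that $\lambda>\alpha_l\ge20$. The two jobs of this pair contribute at most $\lambda^2/4$ each. The earlier pairs have total size at most $2\alpha_l/19+S\le\lambda/4$, and so contribute at most $\lambda^2/4$. The sum is therefore at most $3\lambda^2/4\le\lambda(\lambda-2)$.

Hence $x$ violates an inequality (3) if and only if some set of paired jobs has total size $\sum_l\alpha_l+B$. By the choice of the $\alpha_l$, such a set contains exactly one job from each pair. It exists if and only if some subset of the $e_l$ sums to $B$.

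It remains to check that $x\in LPS-PS^1$. The set of all paired jobs has $\lambda\ge2$, so it satisfies (4). This gives $\sum_ia_i(1-x_{i1})\ge\sum_ia_i-b$, which is the capacity constraint of processor 1. Thus $x\in LPS$.

Suppose that $x\in PS^1$. Each point in a convex combination representing $x$ would satisfy (2) at equality with one positive variable per job, and would thus be integral. The point of Example 1 would then lie in its GAP polytope. This is impossible, since its value exceeds the optimal value. $\square$
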